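\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\card}[1]{\lvert#1\rvert}
\newcommand{\EP}{\mathsf{E}_\mathsf{P}}
\newcommand{\EQ}{\mathsf{E}_\mathsf{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}
\title{The Shapes of the Error-Exponent Function in\\Testing Against Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shape of the optimal error-exponent trade-off is studied for testing a known joint distribution on finite alphabets against an unknown product distribution.
The trade-off is shown to be convex, and hence given at all rates by a R\'enyi formula, if both alphabets are binary or if the distribution is positive with all odds ratios at most $e^4$.
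Neither the alphabet sizes nor the constant can be increased.
More generally, for every bound on the odds ratios, the R\'enyi orders at which the formula is always correct are determined.
When the alphabet sizes are unrestricted and the type~I exponent is normalized by its zero-rate value, the uniform limits of trade-off curves are characterized: they are the continuous nonincreasing functions that end at zero and are convex up to the binary entropy function.
Two distributions are exhibited whose R\'enyi measures of dependence agree at all orders but whose error exponents differ.
\end{abstract}

\section{Introduction}

Fix a probability mass function (PMF) $P$ on the product of two finite alphabets $\set{X}$ and $\set{Y}$.
An observer of $n$ IID pairs must decide whether they were drawn from $P$ (the null hypothesis) or from a product PMF $Q_X Q_Y$ with unknown factors (the alternative).
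Let $\EP(E)$ be the best type~I error exponent among tests whose worst-case type~II error exponent exceeds $E$, and define $\EQ(E)$ by exchanging the two kinds of error.
Lapidoth and Pfister \cite[Corollary~2]{LP} proved that for $E \ge 0$,
\begin{align}
\EP(E) &= \min_{R:\, I(R) \le E} D(R\|P),\label{eq:ep}\\
\EQ(E) &= \min_{R:\, D(R\|P) \le E} I(R).\label{eq:eq}
\end{align}
Here $R$ ranges over the PMFs on $\set{X} \times \set{Y}$, $I(R) \triangleq D(R\|R_X R_Y)$ is the mutual information, and logarithms are natural.
Both functions are $+\infty$ for $E < 0$.

They also identified the Fenchel biconjugate of $\EP(\cdot)$ as
\begin{equation}
\EP^{**}(E) = \sup_{\alpha \in (0,1]} \frac{1-\alpha}{\alpha} \bigl(J_\alpha(P) - E\bigr),\label{eq:renyi}
\end{equation}
where $J_\alpha$ is the R\'enyi measure of dependence recalled in Section~\ref{sec:prelim}.
This expression equals $\EP(E)$ for all $E$ exactly when $\EP(\cdot)$ is convex \cite[Theorem~3]{LP}.
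With a computer-assisted proof, they showed that convexity fails, very slightly, for one PMF on $3 \times 3$ letters \cite[Example~14]{LP}.

We ask which shapes the error-exponent function can take.
How many letters and how much dependence are needed before it can be nonconvex, and what does it look like in general?

Call an order $\alpha \in (0,1)$ \emph{exact} for $P$ if $\EP(E) = \EP^{**}(E)$ for every $E$ at which $\alpha$ achieves the supremum in \eqref{eq:renyi}.
For a positive $P$, denote the largest log odds ratio by
\begin{equation}
\Delta(P) \triangleq \max_{x,x',y,y'} \log \frac{P(x,y)\,P(x',y')}{P(x,y')\,P(x',y)}.\label{eq:delta}
\end{equation}
We begin by determining the orders that are always exact.

\begin{Theorem}
\label{thm:orders}
Let $\card{\set{X}}, \card{\set{Y}} \ge 2$, $\Delta \in [0,\infty)$, and $\alpha \in (0,1)$.
The order $\alpha$ is exact for every positive PMF $P$ on $\set{X} \times \set{Y}$ with $\Delta(P) \le \Delta$ if, and only if, $\card{\set{X}} = \card{\set{Y}} = 2$ or
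\begin{equation}
(1 - 2\alpha)\, e^{\alpha \Delta / 2} \le 1.\label{eq:cond}
\end{equation}
\end{Theorem}

The known range of orders is $\alpha > \frac12$ \cite{TH}.
If, for instance, no odds ratio exceeds $100$, then Theorem~\ref{thm:orders} extends this range to all $\alpha \ge 0.13$.
Without a bound on the odds ratios, every order below $\frac12$ fails for some PMF on $2 \times 3$ letters.
Requiring all orders to be exact leads to

\begin{Corollary}
\label{cor:convex}
Let $\card{\set{X}}, \card{\set{Y}} \ge 2$ and $\Delta \in [0,\infty)$.
\begin{itemize}
\item[a)] $\EP(\cdot)$ is convex for every PMF on $\set{X} \times \set{Y}$ if, and only if, $\card{\set{X}} = \card{\set{Y}} = 2$.
\item[b)] For all other alphabet sizes, $\EP(\cdot)$ is convex for every positive PMF with $\Delta(P) \le \Delta$ if, and only if, $\Delta \le 4$.
\end{itemize}
\end{Corollary}

We next let the alphabets be arbitrary finite sets.
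Since $\EQ(E)$ vanishes for $E \ge \EP(0)$, the whole trade-off is described, up to the unit on one axis, by the \emph{profile}
\begin{equation}
\phi_P(\tau) \triangleq \EQ\bigl(\tau\, \EP(0)\bigr), \quad \tau \in [0,1].
\end{equation}
Let $h$ denote the binary entropy function.

\begin{Theorem}
\label{thm:shapes}
A function $\phi\colon [0,1] \to \reals$ is a uniform limit of profiles of PMFs on finite alphabets if, and only if, it is continuous and nonincreasing, $\phi(1) = 0$, and
\begin{equation}
\phi\bigl(\lambda \tau + (1-\lambda) \tau'\bigr) \le \lambda \phi(\tau) + (1-\lambda) \phi(\tau') + h(\lambda)\label{eq:hconvex}
\end{equation}
for all $\lambda, \tau, \tau' \in [0,1]$.
\end{Theorem}

The alphabets may grow along the approximating sequence; we do not characterize the profiles on fixed alphabets.
If the other axis is normalized too, then nothing remains of convexity:

\begin{Corollary}
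\label{cor:anything}
Every continuous nonincreasing $f\colon [0,1] \to \reals$ with $f(0) = 1$ and $f(1) = 0$ is a uniform limit of functions of the form $\phi_P / I(P)$.
\end{Corollary}

We close with two examples.
Example~\ref{exa:small} is a PMF on $2 \times 3$ letters for which nonconvexity can be checked by hand.
Example~\ref{exa:same} consists of two PMFs with the same $J_\alpha$ for all $\alpha > 0$ and different error-exponent functions.
Thus \eqref{eq:renyi} cannot be repaired by any other formula that uses only the values of $J_\alpha$.

Section~\ref{sec:prelim} gives a criterion for exactness, and Section~\ref{sec:related} discusses earlier results.
Theorem~\ref{thm:orders} and Corollary~\ref{cor:convex} are proved in Section~\ref{sec:orders}, and Theorem~\ref{thm:shapes} and Corollary~\ref{cor:anything} in Section~\ref{sec:shapes}.
Section~\ref{sec:examples} contains the examples.
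Two proofs are deferred to the Appendix.

\section{Preliminaries}
\label{sec:prelim}

For positive $\alpha \ne 1$, the R\'enyi divergence is
\begin{equation}
D_\alpha(P\|Q) \triangleq \frac{1}{\alpha-1} \log \sum_z P(z)^\alpha\, Q(z)^{1-\alpha},
\end{equation}
and $D_1$ is the relative entropy $D$.
It is nondecreasing in $\alpha$ \cite{vEH}, and hence so is
\begin{equation}
J_\alpha(P) \triangleq \min_{Q_X, Q_Y} D_\alpha(P\|Q_X Q_Y).
\end{equation}
Moreover, $J_1(P) = I(P)$.

Throughout, $\alpha \in (0,1]$ and $s \ge 0$ are linked by $s = \frac{1-\alpha}{\alpha}$.
Define
\begin{equation}
G_P(s) \triangleq \min_R \, \bigl[D(R\|P) + s\, I(R)\bigr].\label{eq:G}
\end{equation}
Let $\set{R}_\alpha$ be the set of minimizers, and let $\set{I}_\alpha \triangleq \{I(R) : R \in \set{R}_\alpha\}$.
The function $G_P$ is continuous, concave, and nondecreasing, with $G_P(0) = 0$ and $G_P(s) \le \EP(0) < \infty$.
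The first lemma collects facts that are essentially in \cite{LP,LP2}.

\begin{Lemma}
\label{lma:F}
Let $\alpha \in (0,1)$ and
\begin{equation}
F(Q_X) \triangleq \sum_y \biggl[\sum_x P(x,y)^\alpha\, Q_X(x)^{1-\alpha}\biggr]^{1/\alpha}.\label{eq:F}
\end{equation}
Then $G_P(s) = s J_\alpha(P) = -\log \max_{Q_X} F(Q_X)$, and $R \mapsto R_X$ is a bijection from $\set{R}_\alpha$ to the set of maximizers of $F$.
Every $R \in \set{R}_\alpha$ satisfies
\begin{align}
R(x,y) &\propto P(x,y)^\alpha \bigl(R_X(x) R_Y(y)\bigr)^{1-\alpha},\label{eq:tilt}\\
R_Y(y) &\propto \biggl[\sum_x P(x,y)^\alpha\, R_X(x)^{1-\alpha}\biggr]^{1/\alpha}.\label{eq:fixed}
\end{align}
The same holds with the roles of $X$ and $Y$ exchanged.
In particular, if $P$ is positive, then so is every $R \in \set{R}_\alpha$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{Lemma}
\label{lma:exact}
Let $\alpha \in (0,1)$.
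\begin{itemize}
\item[a)] The right and left derivatives of $G_P$ at $s$ are $\min \set{I}_\alpha$ and $\max \set{I}_\alpha$, respectively.
\item[b)] The order $\alpha$ achieves the supremum in \eqref{eq:renyi} if, and only if, $\min \set{I}_\alpha \le E \le \max \set{I}_\alpha$.
For such $E$, $\EP(E) = \EP^{**}(E)$ if, and only if, $E \in \set{I}_\alpha$.
\end{itemize}
Hence $\alpha$ is exact if, and only if, $\set{I}_\alpha$ is a point or an interval.
Furthermore, $\EP(\cdot)$ is convex if, and only if, all orders in $(0,1)$ are exact.
\end{Lemma}

\begin{proof}
The minimum in \eqref{eq:G} can be restricted to the compact set of PMFs that vanish wherever $P$ does.
On this set $D(\cdot\|P)$ and $I$ are continuous, so a) is Danskin's formula for the one-sided derivatives of a minimum \cite{Danskin}.
The same formula shows that the right derivative at zero is $I(P)$.

By Lemma~\ref{lma:F}, \eqref{eq:renyi} is the supremum of the concave function $G_P(s) - sE$ over $s \ge 0$, so the first claim in b) follows from a).
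If some $R \in \set{R}_\alpha$ has $I(R) = E$, then
\begin{equation}
\EP(E) \le D(R\|P) = G_P(s) - sE = \EP^{**}(E) \le \EP(E).
\end{equation}
Conversely, suppose that $\EP(E) = G_P(s) - sE$, and let $R$ achieve \eqref{eq:ep}.
Then $D(R\|P) + s I(R) = G_P(s) - s(E - I(R))$, which forces $I(R) = E$ and $R \in \set{R}_\alpha$.

If $\EP(\cdot)$ is convex, then it equals $\EP^{**}(\cdot)$ and all orders are exact.
Now let all orders be exact and $E > 0$.
Because $G_P$ is bounded, the supremum is achieved at some $s \ge 0$.
If $s > 0$, then $\EP(E) = \EP^{**}(E)$ by exactness.
If $s = 0$, then $E \ge I(P)$ and both sides are zero.
Thus $\EP(\cdot)$ is convex on $(0,\infty)$.
By \eqref{eq:ep} and compactness it is right-continuous at zero, so it is convex on $\reals$.
\end{proof}

\section{Related Work}
\label{sec:related}

Tomamichel and Hayashi \cite{TH} proved that \eqref{eq:renyi} is the error exponent above a critical rate, where the optimal order exceeds $\frac12$.
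Burri \cite{Burri} extended this to quantum states.
Schmitt, Girardi, and Burri \cite{Tumula} treated the reverse exponent in the corresponding range and studied $\EP(0)$ under the name tumula information.
Below the critical rate, the closest work that we know of is the counterexample of \cite{LP}, which was verified by interval arithmetic on more than a million regions.

By Lemma~\ref{lma:F}, computing $J_\alpha(P)$ amounts to computing an induced norm of the matrix with entries $P(x,y)^\alpha$.
Gautier, Hein, and Tudisco \cite[Theorem~4.2]{GHT} used Birkhoff's contraction theorem \cite{Birkhoff} to show that such norms have a unique nonnegative maximizer under a condition that here becomes \eqref{eq:cond} with strict inequality.
The same tool has been applied to algorithms for $J_\alpha$ \cite{Tsai,Burri2}.
Lemma~\ref{lma:birkhoff} below is this known argument, with the boundary case covered by an inequality of Cohen and Fausti \cite{CF}.
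The new parts of Theorem~\ref{thm:orders} are the binary case and the converse.
Neither is only a question of uniqueness: on binary alphabets there can be two minimizers, yet every order is exact.

The equations in Lemma~\ref{lma:stationary} have the form of the tree recursions of the Ising model.
The link between such recursions and induced matrix norms appears in the work of Galanis, \v{S}tefankovi\v{c}, and Vigoda \cite{GSV}.
In Lemma~\ref{lma:binary} we use that a negative Schwarzian derivative is preserved under composition, a device from one-dimensional dynamics \cite{Singer}.

The study of functions that are convex up to an additive error goes back to Hyers and Ulam \cite{HU}; see also \cite{DHR}.
The necessity of \eqref{eq:hconvex} is a direct consequence of the chain rule, and the substance of Theorem~\ref{thm:shapes} is its sufficiency.

\section{Exact Orders and Convexity}
\label{sec:orders}

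Lemmas~\ref{lma:birkhoff} and~\ref{lma:binary} show that each condition in Theorem~\ref{thm:orders} is sufficient, and Lemma~\ref{lma:converse} provides the converse.
Writing the hyperbolic tangent in terms of $e^{\alpha\Delta/2}$ shows that \eqref{eq:cond} is equivalent to
\begin{equation}
s \tanh(\alpha \Delta / 4) \le 1.\label{eq:condtanh}
\end{equation}

\begin{Lemma}
\label{lma:birkhoff}
If $P$ is positive, $\Delta(P) \le \Delta$, and $\alpha \in (0,1)$ satisfies \eqref{eq:condtanh}, then $\set{R}_\alpha$ has one element.
\end{Lemma}

\begin{proof}
For positive vectors, let $d(u,v) \triangleq \max_{i,j} \log \frac{u_i v_j}{v_i u_j}$.
By \cite[Theorem~2.6]{CF} and \cite[Theorem~3.2]{GHT}, every positive matrix $A$ satisfies
\begin{equation}
\tanh \frac{d(Au,Av)}{4} \le \tanh \frac{\Delta(A)}{4} \, \tanh \frac{d(u,v)}{4},\label{eq:cf}
\end{equation}
with $\Delta(A)$ as in \eqref{eq:delta}.
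(The rectangular case reduces to the square one by repeating rows or columns.)

If $\Delta(P) = 0$, then $P$ is a product and $\set{R}_\alpha = \{P\}$.
Otherwise, let $A$ have the entries $P(x,y)^\alpha$, and let $\theta \triangleq \tanh(\alpha \Delta(P)/4) \in (0,1)$.
Since $\theta \tanh r < \tanh(\theta r)$ for $r > 0$, \eqref{eq:cf} gives $d(Au,Av) < \theta\, d(u,v)$ whenever $d(u,v) > 0$, and likewise for the transpose.
Distinct $R, R' \in \set{R}_\alpha$ have distinct $X$-marginals, so \eqref{eq:fixed} yields
\begin{equation}
d(R_Y,R'_Y) < s\,\theta\, d(R_X,R'_X) \le d(R_X,R'_X).
\end{equation}
Exchanging $X$ and $Y$ gives the opposite strict inequality, a contradiction.
\end{proof}

We turn to $\set{X} = \set{Y} = \{-1,1\}$.
After relabeling, every positive PMF that is not a product has the form
\begin{equation}
P(x,y) \propto e^{Lxy + ax + by}, \quad L > 0, \quad a + b \ge 0,\label{eq:ising}
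\end{equation}
and $\Delta(P) = 4L$.
For $\alpha \in (0,1)$, define
\begin{align}
g(\xi) &\triangleq \frac{s}{2} \log \frac{\cosh(\xi + \alpha L)}{\cosh(\xi - \alpha L)},\\
T(\xi) &\triangleq a + g\bigl(b + g(\xi)\bigr).
\end{align}
The function $g$ is odd and bounded, and
\begin{equation}
g'(\xi) = \frac{s \sinh(2\alpha L)}{\cosh(2\xi) + \cosh(2\alpha L)} > 0.\label{eq:gprime}
\end{equation}

\begin{Lemma}
\label{lma:stationary}
Let $P$ be as in \eqref{eq:ising}.
Regard $F$ as a function of $t \in \reals$ through $Q_X(x) \propto e^{tx}$, and put $\xi = \alpha a + (1-\alpha) t$.
Then $F'(t)$ has the sign of $T(\xi) - \xi$, and where $F'(t) = 0$, $F''(t)$ has the sign of $T'(\xi) - 1$.
Every $R \in \set{R}_\alpha$ has the form
\begin{equation}
R(x,y) \propto e^{\alpha L x y + \xi x + \eta y}\label{eq:Rform}
\end{equation}
with
\begin{equation}
\xi = a + g(\eta), \quad \eta = b + g(\xi), \quad g'(\xi)\, g'(\eta) \le 1.\label{eq:stable}
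\end{equation}
\end{Lemma}

\begin{proof}
Up to a constant factor,
\begin{equation}
F(t) = (\cosh t)^{-s} \sum_y e^{by} \cosh^{1/\alpha}(\xi + \alpha L y).
\end{equation}
Let $Q_Y(y)$ be proportional to the summand, and let $R \propto P^\alpha (Q_X Q_Y)^{1-\alpha}$.
Then $R$ has the form \eqref{eq:Rform} with $\eta = b + g(\xi)$, and $R_Y = Q_Y$.
Therefore,
\begin{align}
\frac{F'(t)}{s F(t)} &= \sum_y Q_Y(y) \tanh(\xi + \alpha L y) - \tanh t\\
&= \tanh\bigl(\xi + g(\eta)/s\bigr) - \tanh t\label{eq:derivb}\\
&= \tanh\bigl(t + (T(\xi) - \xi)/s\bigr) - \tanh t,\label{eq:derivc}
\end{align}
where \eqref{eq:derivb} holds because the first term in either line is the mean of $X$ under $R$; and
\eqref{eq:derivc} holds because $\xi - t = (a - \xi)/s$.
At a point where $T(\xi) = \xi$, differentiating \eqref{eq:derivc} gives
$F''/F = (1-\alpha)(T'(\xi) - 1)/\cosh^2 t$.
The last claim follows from Lemma~\ref{lma:F}, because $F' = 0$ and $F'' \le 0$ at a maximizer.
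\end{proof}

\begin{Lemma}
\label{lma:binary}
If $P$ is as in \eqref{eq:ising} and $\alpha \in (0,1)$, then $\set{I}_\alpha$ has one element.
\end{Lemma}

\begin{proof}
Let $R \in \set{R}_\alpha$ have the parameters $(\xi,\eta)$ in \eqref{eq:Rform}.
Its mirror image $\tilde{R}(x,y) \triangleq R(-y,-x)$ has the parameters $(-\eta,-\xi)$ and the same mutual information, and
\begin{equation}
D(\tilde{R}\|P) - D(R\|P) = 2 (a+b) \bigl(R(1,1) - R(-1,-1)\bigr).
\end{equation}
If $\xi + \eta < 0$, then this is nonpositive, so $\tilde{R} \in \set{R}_\alpha$.
It thus suffices to show that \eqref{eq:stable} has at most one solution with $\xi + \eta \ge 0$.

Suppose that $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ are two such solutions.
Since $g$ is strictly increasing, we may assume that $\xi_1 < \xi_2$ and $\eta_1 < \eta_2$.
Since \eqref{eq:stable} is invariant under exchanging $(\xi,a)$ and $(\eta,b)$, we may also assume that $\xi_1 \ge 0$.

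Let $w \triangleq (g')^{-1/2}$.
By \eqref{eq:gprime}, $w$ is even and strictly log-convex.
Hence $w'' > 0$, and $w'$ is odd and increasing.
With $\eta = b + g(\xi)$, define
\begin{equation}
\Omega(\xi) \triangleq T'(\xi)^{-1/2} = w(\xi)\, w(\eta).
\end{equation}
Because $\mathrm{d}\eta/\mathrm{d}\xi = w(\xi)^{-2}$,
\begin{align}
\Omega'(\xi) &= w'(\xi)\, w(\eta) + w'(\eta)/w(\xi),\\
\Omega''(\xi) &= w''(\xi)\, w(\eta) + w''(\eta)/w(\xi)^3 > 0.
\end{align}
By \eqref{eq:stable}, $\Omega(\xi_1) \ge 1$, so
\begin{align}
w(\xi_1)\, \Omega'(\xi_1) &= w'(\xi_1)\, \Omega(\xi_1) + w'(\eta_1)\\
&\ge w'(\xi_1) - w'(-\eta_1)\label{eq:omegab}\\
&\ge 0,\label{eq:omegac}
\end{align}
where \eqref{eq:omegab} holds because $w'(\xi_1) \ge 0$; and
\eqref{eq:omegac} holds because $\xi_1 \ge -\eta_1$.
Strict convexity now gives $\Omega > 1$, and thus $T' < 1$, on $(\xi_1,\infty)$.
This is incompatible with $T(\xi_1) = \xi_1$ and $T(\xi_2) = \xi_2$.
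\end{proof}

For the converse, we start from a symmetric binary PMF with two mirror-image minimizers.
A third letter lets us separate their mutual informations while keeping both optimal.

\begin{Lemma}
\label{lma:converse}
If $\alpha_0 \in (0,1)$ and $\Delta$ violate \eqref{eq:cond}, then there is a positive PMF $P$ on $2 \times 3$ letters with $\Delta(P) = \Delta$ for which $\alpha_0$ is not exact.
\end{Lemma}

\begin{proof}
Note that $\alpha_0 < \frac12$.
Let $L \triangleq \Delta/4$ and $\ell \in [-L,L]$.
For $x \in \{-1,1\}$, let row $x$ of $P$ be
\begin{equation}
\frac{1}{N} \bigl((1+\delta)\, e^{Lx},\; e^{-Lx},\; \epsilon\, e^{\ell x}\bigr),
\end{equation}
where $N$ normalizes $P$.
If $\delta > -1$ and $\epsilon > 0$, then $P$ is positive and $\Delta(P) = \Delta$.
With $Q_X(x) \propto e^{tx}$ and
\begin{equation}
K(\alpha,t,\ell) \triangleq \bigl[e^{\alpha \ell} Q_X(1)^{1-\alpha} + e^{-\alpha \ell} Q_X(-1)^{1-\alpha}\bigr]^{1/\alpha},
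\end{equation}
the function $N F$ equals
\begin{equation}
\Phi \triangleq (1+\delta) K(\alpha,t,L) + K(\alpha,t,-L) + \epsilon K(\alpha,t,\ell).
\end{equation}
We consider $\Phi$ for all real $\delta$ and $\epsilon$.
It is smooth and extends continuously to $t = \pm\infty$.

First let $\delta = \epsilon = 0$ and let $\alpha$ be near $\alpha_0$.
Lemma~\ref{lma:stationary} applies with $a = b = 0$, so $T = g \circ g$.
As $g$ is increasing, $T$ and $g$ have the same fixed points.
By \eqref{eq:gprime}, $g$ is strictly concave on $[0,\infty)$, and $g'(0) = s \tanh(\alpha L) > 1$.
Its fixed points are therefore zero and one pair of opposite numbers at which $g' < 1$.
Hence $\Phi$ has exactly two maximizers $\pm t_\alpha$, where $t_\alpha > 0$, and its second derivative in $t$ is negative at both.

By the implicit function theorem, these critical points continue to locally unique critical points $t_\pm(\alpha,\delta,\epsilon)$, which are smooth near $(\alpha_0,0,0)$.
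By the compactness of $[-\infty,\infty]$, every maximizer of $\Phi$ is one of these two when the parameters are close enough to $(\alpha_0,0,0)$.
Let $V_\pm(\alpha,\delta,\epsilon)$ be the values of $\Phi$ at $t_\pm$, and let $W \triangleq V_+ - V_-$.
Then $W(\alpha,0,0) = 0$.
Because $t_\pm$ are critical points,
\begin{equation}
\partial_\delta W(\alpha,0,0) = \kappa(\alpha,L), \quad \partial_\epsilon W(\alpha,0,0) = \kappa(\alpha,\ell),
\end{equation}
where $\kappa(\alpha,\ell) \triangleq K(\alpha,t_\alpha,\ell) - K(\alpha,-t_\alpha,\ell)$.

Since $\kappa(\alpha_0,L) > 0$, there is a smooth function $\delta(\epsilon)$ with $\delta(0) = 0$ and
\begin{equation}
W\bigl(\alpha_0,\delta(\epsilon),\epsilon\bigr) = 0.\label{eq:tie}
\end{equation}
It satisfies $\delta'(0) = -\kappa(\alpha_0,\ell)/\kappa(\alpha_0,L)$.
Expanding in $\epsilon$,
\begin{equation}
\partial_\alpha W\bigl(\alpha_0,\delta(\epsilon),\epsilon\bigr) = \epsilon\, \Gamma(\ell) + O(\epsilon^2),\label{eq:cross}
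\end{equation}
where
\begin{equation}
\Gamma(\ell) \triangleq \partial_\alpha \kappa(\alpha_0,\ell) - c\, \kappa(\alpha_0,\ell), \quad c \triangleq \frac{\partial_\alpha \kappa(\alpha_0,L)}{\kappa(\alpha_0,L)}.
\end{equation}

We claim that $\Gamma(\ell) \ne 0$ for some $\ell \in [-L,L]$.
Otherwise $\Gamma$, which is real-analytic, vanishes on $\reals$.
Let $u > v > 0$ be the values of $Q_X(1)^{1-\alpha}$ and $Q_X(-1)^{1-\alpha}$ at $t = t_\alpha$; they are smooth in $\alpha$.
Then $\kappa(\alpha,\ell) = e^\ell\, \psi(\alpha, e^{-2\alpha\ell})$ with
\begin{equation}
\psi(\alpha,z) \triangleq (u + vz)^{1/\alpha} - (v + uz)^{1/\alpha}.
\end{equation}
The vanishing of $\Gamma$ says that at $\alpha = \alpha_0$ and for all $z > 0$,
\begin{equation}
\partial_\alpha \psi - c\, \psi = -\frac{z \log z}{\alpha}\, \partial_z \psi.\label{eq:zlogz}
\end{equation}
The LHS of \eqref{eq:zlogz} is smooth around $z = 0$.
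The RHS tends to zero as $z \downarrow 0$, but its ratio to $z$ is unbounded, because $\alpha < \frac12$ implies
\begin{equation}
\partial_z \psi(\alpha,0) = \frac{uv}{\alpha} \bigl(u^{1/\alpha - 2} - v^{1/\alpha - 2}\bigr) > 0.
\end{equation}
This contradiction proves the claim.

Fix such an $\ell$, a small $\epsilon > 0$, and $\delta = \delta(\epsilon)$.
By \eqref{eq:tie} and \eqref{eq:cross}, $V_+$ and $V_-$ agree at $\alpha_0$ and have different derivatives there.
Thus $G_P = \log N - \log \max\{V_+,V_-\}$ is not differentiable at the corresponding $s$, and $\set{R}_{\alpha_0}$ has exactly two elements.
By Lemma~\ref{lma:exact}, $\set{I}_{\alpha_0}$ consists of two distinct points, so $\alpha_0$ is not exact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Sufficiency follows from Lemmas~\ref{lma:exact}, \ref{lma:birkhoff}, and~\ref{lma:binary}, since $\set{R}_\alpha = \{P\}$ for a product PMF.
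Lemma~\ref{lma:converse} gives necessity for $2 \times 3$ letters and, by symmetry, for $3 \times 2$ letters.
To reach larger alphabets, repeatedly split a letter at random into two equally likely copies.
This leaves $\Delta(P)$ unchanged.
Splitting and merging are channels that act on one coordinate, so neither increases relative entropy or mutual information.
Hence $\EP(\cdot)$ and $G_P$ are unchanged too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
If $\Delta \le 4$, then \eqref{eq:cond} holds for all $\alpha \in (0,1)$ because $1 - 2\alpha \le e^{-2\alpha}$.
If $\Delta > 4$, then it fails for small $\alpha$.
By Theorem~\ref{thm:orders} and Lemma~\ref{lma:exact}, only the binary PMFs with zeros remain to be treated.

For such a $P$, let $P_n \triangleq (1 - \frac1n) P + \frac1n U$ with $U$ uniform.
We have $D(R\|P_n) \le D(R\|P) - \log(1 - \frac1n)$.
Moreover, $D$ is jointly lower semicontinuous and the feasible set in \eqref{eq:ep} is compact.
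The error-exponent functions of $P_n$, which are convex, thus converge pointwise to that of $P$.
\end{proof}

\section{Limits of Error-Exponent Functions}
\label{sec:shapes}

We prove Theorem~\ref{thm:shapes} by combining blocks whose mutual information is very costly to reduce.
Each block fixes one point of the curve, and mixing the blocks incurs exactly the entropy term in \eqref{eq:hconvex}.

\begin{Lemma}
\label{lma:block}
For every rational $p \in (0,1]$ and every $S > 0$, there is a joint PMF $B$ that is equal to $B_X B_Y / p$ on its support and satisfies
\begin{align}
J_\alpha(B) &= \log(1/p), & \alpha &\ge \tfrac12,\label{eq:blockJ}\\
G_B(s) &\ge s \log(1/p) - 1, & s &\in [0,S].\label{eq:blockG}
\end{align}
In particular, $I(B) = \log(1/p)$, and for all $R$,
\begin{equation}
I(R) \ge \log \frac1p - \frac{1 + D(R\|B)}{S}.\label{eq:rigid}
\end{equation}
\end{Lemma}

\begin{proof}
See the Appendix.
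\end{proof}

Given joint PMFs $B_j$ and a positive PMF $\pi$ on the indices, let $P = \bigoplus_j \pi_j B_j$ be the block-diagonal PMF with blocks $\pi_j B_j$.
Every $R$ with $D(R\|P) < \infty$ has the form $\bigoplus_j \lambda_j R_j$ for some PMF $\lambda$.
The index $j$ is a function of $X$ and also of $Y$, so, with $H$ denoting entropy,
\begin{align}
D(R\|P) &= D(\lambda\|\pi) + \sum_j \lambda_j D(R_j\|B_j),\label{eq:sumD}\\
I(R) &= H(\lambda) + \sum_j \lambda_j I(R_j).\label{eq:sumI}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
The listed properties survive uniform limits, so for necessity it is enough to check them for a profile.
Clearly, $\phi_P$ is nonincreasing and $\phi_P(1) = 0$.
Let a binary $U$ select the law $R$ for $(X,Y)$ with probability $\lambda$ and the law $R'$ otherwise.
Since $I(X;Y) \le I(X;Y|U) + I(X;U)$,
\begin{equation}
I\bigl(\lambda R + (1-\lambda) R'\bigr) \le \lambda I(R) + (1-\lambda) I(R') + h(\lambda).
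\end{equation}
Together with \eqref{eq:eq} and the convexity of $D(\cdot\|P)$, this gives \eqref{eq:hconvex}.
Right-continuity follows from \eqref{eq:eq} by compactness.
Left-continuity follows from monotonicity and from \eqref{eq:hconvex} with $\tau = 0$ and $\lambda \downarrow 0$.

For sufficiency, let $\phi$ have the listed properties.
Adding a small multiple of $1 - \tau$ preserves them, so we may assume that $\phi > 0$ on $[0,1)$.
By induction and the grouping rule for entropy, \eqref{eq:hconvex} implies that for every PMF $\lambda$ on finitely many points $\tau_j \in [0,1]$,
\begin{equation}
\phi\biggl(\sum_j \lambda_j \tau_j\biggr) \le H(\lambda) + \sum_j \lambda_j \phi(\tau_j).\label{eq:jensen}
\end{equation}
Extend $\phi$ by $\phi(0)$ to the left of zero and by $0$ to the right of one.

Fix a positive integer $n$, and let $M \triangleq n^2$ and $S \triangleq n(2M+1)$.
For $j \in \{0,\ldots,n\}$, let $\tau_j \triangleq j/n$, and choose a rational $p_j \in (0,1]$ with
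$\lvert \log(1/p_j) - \phi(\tau_j) \rvert \le 1/n$, taking $p_n = 1$.
Let $B_j$ be given by Lemma~\ref{lma:block} for $p_j$ and $S$, and define
\begin{equation}
P_n \triangleq \bigoplus_{j=0}^n \pi_j B_j, \quad \pi_j \triangleq \frac{e^{-M \tau_j}}{Z},
\end{equation}
where $Z \in [1,n+1]$ normalizes $\pi$.
Note that $\log(n+1) \le M/n$.
Since $\pi_j \propto e^{-nj}$, we also have $H(\pi) \to 0$ as $n \to \infty$.
In the rest of the proof, $\EP$ and $\EQ$ refer to $P_n$.

Let $\tau \in [0,2]$ and $D(R\|P_n) \le M\tau$.
By \eqref{eq:sumD}, we have $\sum_j \lambda_j D(R_j\|B_j) \le 2M$ and
\begin{equation}
M \tau \ge D(\lambda\|\pi) \ge M \sum_j \lambda_j \tau_j - \log(n+1).\label{eq:mean}
\end{equation}
Therefore,
\begin{align}
I(R) &\ge H(\lambda) + \sum_j \lambda_j \phi(\tau_j) - \frac2n\label{eq:lowera}\\
&\ge \phi\Bigl(\tau + \frac1n\Bigr) - \frac2n,\label{eq:lowerb}
\end{align}
where \eqref{eq:lowera} follows from \eqref{eq:sumI}, \eqref{eq:rigid}, and the choice of $S$; and
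\eqref{eq:lowerb} follows from \eqref{eq:jensen}, \eqref{eq:mean}, and monotonicity.
Thus \eqref{eq:lowerb} is a lower bound on $\EQ(M\tau)$.

For an upper bound, observe that
\begin{equation}
D(B_j\|P_n) = M \tau_j + \log Z \le M (\tau_j + 1/n).\label{eq:single}
\end{equation}
If $\tau \ge 1/n$, take $R = B_j$ with the largest $j$ for which $\tau_j \le \tau - 1/n$.
If $\tau < 1/n$, take $R = P_n$.
In both cases, \eqref{eq:sumI} yields
\begin{equation}
\EQ(M\tau) \le \phi\Bigl(\tau - \frac2n\Bigr) + \frac1n + H(\pi).
\end{equation}
Since $\phi$ is uniformly continuous, $\EQ(M\tau) \to \phi(\tau)$ uniformly on $[0,2]$.

It remains to compare $\EP(0)$ with $M$.
Because $I(B_n) = 0$, \eqref{eq:single} gives $\EP(0) \le M(1 + 1/n)$.
For fixed $\tau < 1$ and large $n$, we have $\EQ(M\tau) > 0$ and thus $\EP(0) > M\tau$.
Hence $\EP(0)/M \to 1$, and $\phi_{P_n} \to \phi$ uniformly on $[0,1]$.
\end{proof}

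\begin{proof}[Proof of Corollary~\ref{cor:anything}]
By piecewise linear approximation, we may assume that $f$ is Lipschitz with some constant $C$.
Then $\phi \triangleq f/C$ violates the convexity inequality by at most $2\lambda(1-\lambda)$.
This is at most $h(\lambda)$ because $-\log \lambda \ge 1 - \lambda$.
By Theorem~\ref{thm:shapes}, some profiles $\phi_{P_n}$ converge uniformly to $\phi$, and $I(P_n) = \phi_{P_n}(0)$ converges to $1/C$.
\end{proof}

\section{Two Examples}
\label{sec:examples}

By Corollary~\ref{cor:convex}, the alphabets in the first example are as small as possible.

\begin{Example}
\label{exa:small}
For
\begin{equation}
P = \frac{1}{1386} \begin{pmatrix} 648 & 73 & 0\\ 0 & 584 & 81 \end{pmatrix}
\end{equation}
and all $E \in [0.0313,\, 0.0344]$,
\begin{equation}
\EP(E) > \EP^{**}(E) = \log \frac{1386}{729} - 2E.\label{eq:small}
\end{equation}
\end{Example}

To see this, take $\alpha = \frac13$ and $Q_X = (z^3,1)/(1+z^3)$ with $z \in [0,\infty]$.
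Then
\begin{align}
1386\, F &= \frac{648 z^6 + 73 (z^2+2)^3 + 81}{(1+z^3)^2}\\
&= 729 - \frac{2 (2z-1)^2 (z-4)^2 (z^2+9z+2)}{(1+z^3)^2},
\end{align}
so the maximizers are $z = \frac12$ and $z = 4$.
By Lemma~\ref{lma:F}, $\set{R}_{1/3}$ consists of
\begin{equation*}
\frac{1}{729} \begin{pmatrix} 8 & 73 & 0\\ 0 & 584 & 64 \end{pmatrix}, \quad
\frac{1}{38025} \begin{pmatrix} 32768 & 4672 & 0\\ 0 & 584 & 1 \end{pmatrix}.
\end{equation*}
Their mutual informations are $\frac{8}{81} h(\frac19) \approx 0.03445$ and $h(\frac{1}{65}) - \frac{584}{4225} h(\frac19) \approx 0.03127$.
Now \eqref{eq:small} follows from Lemma~\ref{lma:exact}.

\begin{Example}
\label{exa:same}
Let $B_1$ be the PMF on $1 \times 1$ letters.
For $j \in \{2,3,4\}$, let $B_j$ be given by Lemma~\ref{lma:block} with $p = 1/j$ and $S = 1000$.
With $B_4' \triangleq \frac12 B_2 \oplus \frac12 B_2$ and $Z \triangleq e^{-12} + 1 + 2e^{-6}$, define
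\begin{align}
P &\triangleq Z^{-1} \bigl(e^{-12} B_1 \oplus B_3 \oplus 2 e^{-6} B_4\bigr),\\
P' &\triangleq Z^{-1} \bigl(e^{-12} B_1 \oplus B_3 \oplus 2 e^{-6} B_4'\bigr).
\end{align}
Then $J_\alpha(P) = J_\alpha(P')$ for all $\alpha > 0$.
However, $\EQ(6 + \log Z)$ is at most $\log 2$ for $P'$ and at least $\log 3 - 0.01$ for $P$.
\end{Example}

Consider first $\alpha \le \frac12$, i.e., $s \ge 1$.
When \eqref{eq:sumD} and \eqref{eq:sumI} are inserted into \eqref{eq:G}, the entropy $H(\lambda)$ appears with the nonnegative coefficient $s - 1$, and the other terms are linear in $\lambda$.
Hence, for every block-diagonal PMF,
\begin{equation}
G_{\bigoplus_j \pi_j B_j}(s) = \min_j \, \bigl[G_{B_j}(s) - \log \pi_j\bigr], \quad s \ge 1.\label{eq:minblocks}
\end{equation}
Apply this to $P$ and $P'$, omitting the common term $\log Z$.
The block $B_1$ contributes $12$, and $B_3$ contributes at most $s \log 3$.
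For $1 \le s \le 12/\log 3$, \eqref{eq:blockG} shows that $B_4$ and each copy of $B_2$ contribute at least
\begin{equation}
5 + s \log 2 \ge s \log 3.
\end{equation}
For larger $s$ they contribute at least $12$, by monotonicity.
The minimum is thus always achieved by $B_1$ or $B_3$, so $J_\alpha(P) = J_\alpha(P')$.

Next consider $\alpha > \frac12$.
By \eqref{eq:minblocks}, $J_{1/2}(B_4') = \log 4$.
On its support, $B_4'$ is four times the product of its marginals, so $J_\alpha(B_4') \le \log 4$.
By monotonicity in $\alpha$ and \eqref{eq:blockJ}, $J_\alpha(B_4') = \log 4 = J_\alpha(B_4)$.
This suffices, because $J_\alpha$ of a block-diagonal PMF depends only on the weights and on $J_\alpha$ of the blocks.
For $\alpha = 1$ this is \eqref{eq:sumI}.
For $\alpha \ne 1$, fix the masses $u_j$ and $v_j$ that $Q_X$ and $Q_Y$ assign to block $j$.
Optimizing within each block turns $\sum P^\alpha (Q_X Q_Y)^{1-\alpha}$ into
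\begin{equation}
\sum_j \pi_j^\alpha\, (u_j v_j)^{1-\alpha}\, e^{(\alpha-1) J_\alpha(B_j)}.
\end{equation}

Finally, let $E = 6 + \log Z$.
For $P'$, choosing one copy of $B_2$ in \eqref{eq:eq} gives $\EQ(E) \le \log 2$.
For $P$, let $D(R\|P) \le E$, and let $\lambda_1$ be the mass that $R$ assigns to $B_1$.
By \eqref{eq:sumD}, $12 \lambda_1 - \log 3 \le 6$, so $\lambda_1 \le 0.6$.
Then
\begin{align}
I(R) &\ge h(\lambda_1) + (1 - \lambda_1) \log 3 - \frac{1 + E}{1000}\label{eq:samea}\\
&\ge \log 3 - 0.01,\label{eq:sameb}
\end{align}
where \eqref{eq:samea} follows from \eqref{eq:rigid}--\eqref{eq:sumI}; and
\eqref{eq:sameb} holds because the concave function $h(\lambda_1) - \lambda_1 \log 3$ is nonnegative at $0$ and at $0.6$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lma:F}]
We minimize
\begin{equation}
D(R\|P) + s\, D(R\|Q_X Q_Y)\label{eq:joint}
\end{equation}
over $(R,Q_X,Q_Y)$ in two ways.
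Because
\begin{equation}
D(R\|Q_X Q_Y) = I(R) + D(R_X\|Q_X) + D(R_Y\|Q_Y),
\end{equation}
the minimum is $G_P(s)$, and the minimizing triples are exactly the $(R,R_X,R_Y)$ with $R \in \set{R}_\alpha$.

Alternatively, fix $Q = Q_X Q_Y$ and let $Z \triangleq \sum P^\alpha Q^{1-\alpha}$.
If $Z = 0$, then \eqref{eq:joint} is infinite.
Otherwise it equals
\begin{equation}
\frac1\alpha\, D\bigl(R \,\big\|\, P^\alpha Q^{1-\alpha}/Z\bigr) - \frac1\alpha \log Z.
\end{equation}
This is minimized only by $R = P^\alpha Q^{1-\alpha}/Z$, with the value $-\frac1\alpha \log Z = s\, D_\alpha(P\|Q)$.
For fixed $Q_X$ with $F(Q_X) > 0$, H\"older's inequality gives $Z \le F(Q_X)^\alpha$, with equality exactly when $Q_Y(y)$ is proportional to the $y$-th summand in \eqref{eq:F}.
Comparing the two descriptions of the minimum and of the minimizing triples proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:block}]
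Let $m$ be a positive integer such that $pm$ is an integer.
Let $\set{X} = \{1,\ldots,m\}$, let $\set{Y}$ consist of the subsets of $\set{X}$ of size $pm$, and let $B$ be uniform on the pairs $(x,y)$ with $x \in y$.
Both marginals are uniform, and $B = B_X B_Y/p$ on the support.
Hence $J_\alpha(B) \le \log(1/p)$ for all $\alpha > 0$.

Let $k \ge 2$ be an integer, $\alpha = 1/k$, and $c_x \triangleq Q_X(x)^{1-1/k}$.
With $Y$ uniform on $\set{Y}$,
\begin{equation}
F(Q_X) = \frac{1}{pm}\, \mathbb{E}\Biggl[\biggl(\sum_{x \in Y} c_x\biggr)^{k}\Biggr].\label{eq:moment}
\end{equation}
For $k = 2$, the Cauchy--Schwarz inequality gives $F(Q_X) \le \mathbb{E}\bigl[\sum_{x \in Y} Q_X(x)\bigr] = p$.
Thus $J_{1/2}(B) \ge \log(1/p)$, and \eqref{eq:blockJ} follows by monotonicity in $\alpha$.

Now fix $k \ge S + 1$.
Any $j$ distinct letters all belong to $Y$ with probability at most $p^j$.
Expanding the power, we see that the expectation in \eqref{eq:moment} is at most $\mathbb{E}[(\sum_x c_x U_x)^k]$, where the $U_x$ are IID Bernoulli with mean $p$.
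We have $\sum_x c_x \le m^{1/k}$ by H\"older's inequality, and $\sum_x c_x^2 \le 1$ because $k \ge 2$.
By Hoeffding's inequality \cite{Hoeffding}, for all $r > 0$,
\begin{equation}
\Pr\biggl[\Bigl\lvert \sum_x c_x (U_x - p) \Bigr\rvert \ge r\biggr] \le 2 e^{-2r^2},
\end{equation}
so the $L^k$ norm of this centered sum is at most a constant $C_k$ that depends only on $k$.
By Minkowski's inequality,
\begin{equation}
\max_{Q_X} F(Q_X) \le \frac{(p\, m^{1/k} + C_k)^k}{pm},
\end{equation}
and the RHS tends to $p^{k-1}$ as $m \to \infty$.
For large $m$, Lemma~\ref{lma:F} therefore gives the inequality in \eqref{eq:blockG} at $s = k - 1$.
It also holds at $s = 0$, and by the concavity of $G_B$ it holds in between.
Finally, \eqref{eq:rigid} follows from \eqref{eq:G} and from \eqref{eq:blockG} at $s = S$.
\end{proof}

\end{document}
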